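# AN INSTANCE-WISE ITERATION FORMULA FOR A CLASS OF PREDICTOR-CORRECTOR ALGORITHMS FOR SEMIDEFINITE PROGRAMMING, VALID FOR ALL MONTEIRO-ZHANG DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations a class of infeasible-start predictor-corrector algorithms takes on each individual semidefinite program. The algorithms start from an exactly centered point, take one corrector per iteration, and use a new closed-form step rule with a parameter $h\le 1/10$. Each step may use a different Monteiro-Zhang or Kojima-Shindoh-Hara direction. Within a factor $1\pm h$ and one iteration, the count is $\Lambda/h$, where $\Lambda$ is an explicit integral along the central path that does not involve the directions. This holds in every dimension and at every accuracy, without nondegeneracy or strict complementarity.

Up to constant factors and an additive term $O(\ln(1/\epsilon))$, the same integral gives the count for the classical step rules. In the same sense it gives the least number of segments of any trajectory in a Frobenius neighborhood of the path. Estimating $\Lambda$ yields an $O(\sqrt n\ln(1/\epsilon))$ bound when the infeasible starting point dominates a solution, and an explicit program attaining this order at every accuracy. On solvable problems, the new algorithms converge finitely or superlinearly exactly when strict complementarity holds.

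## 1. Introduction

This paper concerns the number of iterations that path-following methods spend on a given semidefinite program (SDP)

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\} \tag{1.1}$$

and on its dual

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}. \tag{1.2}$$

The matrices are real, symmetric and of order $n$, and the $A_i$ are linearly independent.

The predictor-corrector method of Mizuno, Todd and Ye [12] has many extensions to SDP, because the equation $XS=\tau I$ can be symmetrized in many ways. The Monteiro-Zhang family [17] has one direction for each invertible scaling matrix. It contains the HRVW/KSH/M, Nesterov-Todd and Alizadeh-Haeberly-Overton directions [1, 22]. Kojima, Shindoh and Hara [9] introduced another family.

For feasible starting points, Monteiro [14] proved an $O(\sqrt n\ln(1/\epsilon))$ bound for the whole Monteiro-Zhang family. Ji, Potra and Sheng [6] treated infeasible starting points, for a subclass with a bounded condition number $\kappa$. Extending [8, 19], they obtained an $O(\kappa n\ln(1/\epsilon))$ bound. They also proved superlinear convergence under strict complementarity and the hypothesis $X^kS^k/\sqrt{X^k\bullet S^k}\to0$. They closed by suggesting that the members of their class should perform alike.

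A common worst-case bound cannot establish this, since two algorithms with the same bound may behave very differently on a given problem. One needs upper and lower bounds that match on every instance, during both the global and the local phase. We prove such bounds.

Let $(X(\tau),S(\tau))$ be the central path, in general infeasible, through a starting point with $X^0S^0=\tau^0I$. Put

$$\delta(\tau)=\tau\big\|X^{-\frac12}X'S'X^{\frac12}\big\|_F,\qquad \ell(\tau)=2\operatorname{arsinh}\frac1{2\sqrt{\delta(\tau)}},\qquad \Lambda(\tau)=\int_\tau^{\tau^0}\frac{d\sigma}{\sigma\,\ell(\sigma)}. \tag{1.3}$$

We keep the predictor and the single corrector of [6], allow any direction from either family at each step, and modify the closed-form steplength by a parameter $h\in(0,1/10]$. Our main result, Theorem 4.3, says that the number $K(\tau)$ of iterations needed to reach the parameter $\tau$ satisfies

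$$(1-h)\frac{\Lambda(\tau)}h\ \le\ K(\tau)\ \le\ (1+h)\frac{\Lambda(\tau)}h+1. \tag{1.4}$$

This holds for every SDP and every $\tau<\tau^0$ at which the path exists. In particular, no choice of directions, however adaptive, beats another by more than a factor $(1+h)/(1-h)$ and one iteration.

The integral is not peculiar to our step rule. Write $L=\ln(\tau^0/\tau)$.

- Up to constant factors and a term depending only on $\ell(\tau^0)$, $\Lambda$ is the count of the idealized method that recenters exactly and takes the longest step (Theorem 5.1).
- Up to constant factors and an additive $O(L)$, it is the count of the unmodified algorithms of [6], and also of the best piecewise linear trajectory in a Frobenius neighborhood (Theorem 5.3). The constants depend only on the parameters of the algorithms.
- It is $O(\sqrt n\,(L+1))$ for the usual infeasible start that dominates a solution. The order $\sqrt nL$ is attained by an explicit SDP for all $L$ (Theorem 5.4 and Example 5.6).
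- For a solvable problem whose path is not a straight line, it equals $\ln L+O(1)$ under strict complementarity and is asymptotically proportional to $L$ otherwise (Theorem 6.1).

The closest earlier work concerns the curvature integral $\int\sqrt{\delta(\sigma)}\,d\sigma/\sigma$ of Sonnevend, Stoer and Zhao [21]. For feasible linear programs it estimates iteration counts up to constant factors and a term $O(L)$ [21, 23, 24]. Theorem 5.3 is an SDP counterpart of those results. Monteiro and Tsuchiya [15] proved that this integral gives the exact asymptotic count when a linear program and a parameter interval are fixed and the neighborhood radius tends to zero. Kakihara, Ohara and Tsuchiya [7] extended that limit theorem to SDP and symmetric cones.

The limit is not uniform in the accuracy. Under strict complementarity the classical integral stays bounded as $\tau\to0$, while the count of the idealized method does not, unless the path is straight. The integrand in (1.3) removes this defect, and (1.4) involves no limit. Comparison with the best piecewise linear trajectory comes from Allamigeon et al. [2]. For linear programs, see also the trust-region method of [4].

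Concerning local convergence, Kojima, Shida and Shindoh [8] and Luo, Sturm and Zhang [11] obtained superlinear rates by shrinking the neighborhood, and our step rule has a similar effect. The need for strict complementarity parallels a result of Monteiro and Wright [16] on linear complementarity problems. Higher-order methods can avoid it under a regularity hypothesis [13]. For infeasible starts, the order $\sqrt nL$ is known for homogeneous reformulations [18], whereas [6, 8, 19] give the order $nL$ for the path considered here.

The proof of (1.4) rests on two facts. First, $\ell$ is a 1-Lipschitz function of $\ln\tau$ on every SDP. Second, one corrector keeps the distance to the path below a small multiple of $e^{-\ell}$. At that distance every direction reproduces $\delta$ with a small *relative* error, even when $\delta$ is tiny.

**Notation.** We write $G\bullet H=\operatorname{Tr}(G^TH)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We use $\|GH\|_F\le\|G\|\|H\|_F$ and its transposed form without comment. The symmetric and skew-symmetric parts of $M$ are $\operatorname{sym}M$ and $\operatorname{skew}M$, so that

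$$\operatorname{Tr}(M^2)=\|\operatorname{sym}M\|_F^2-\|\operatorname{skew}M\|_F^2. \tag{1.5}$$

A prime denotes $d/d\tau$. A dot denotes $d/ds$, where $s=\ln(\tau^0/\tau)$. A *solution* is a primal-dual feasible pair with $X^*\bullet S^*=0$. It is *strictly complementary* if $X^*+S^*\succ0$.

## 2. The admissible directions

Throughout, the starting point $(X^0,y^0,S^0)$ satisfies $X^0,S^0\succ0$ and $X^0S^0=\tau^0I$. Its residuals are $R_i^0=b_i-A_i\bullet X^0$ and $R_d^0=C-\sum_iy_i^0A_i-S^0$. For $\tau\ge0$, let $\mathcal F_\tau$ be the set of pairs of symmetric matrices $(X,S)$ such that, for some $y$,

$$b_i-A_i\bullet X=\frac\tau{\tau^0}R_i^0\quad(i=1,\dots,m),\qquad C-\sum_iy_iA_i-S=\frac\tau{\tau^0}R_d^0 .$$

Thus $\mathcal F_\tau$ is a translate of $\mathcal L\times\mathcal L^\perp$, where $\mathcal L^\perp=\operatorname{span}\{A_i\}$.

For a positive definite pair $(X,S)\in\mathcal F_\tau$ and matrices $U,V$, define

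$$E=\tfrac1\tau X^{\frac12}SX^{\frac12}-I,\qquad \tilde U=X^{-\frac12}UX^{-\frac12},\qquad \tilde V=\tfrac1\tau X^{\frac12}VX^{\frac12}. \tag{2.1}$$

Note that $\tilde U\bullet\tilde V=U\bullet V/\tau$. The *proximity* of the pair is

$$\gamma=\|E\|_F=\big(\operatorname{Tr}[(XS/\tau-I)^2]\big)^{1/2}.$$

Any statement about the proximity of a pair includes the assertion that the pair is positive definite.

Let $\xi\in\{0,1\}$. We call a pair of symmetric matrices $(U,V)$ *admissible* if

$$(X+U,S+V)\in\mathcal F_{\xi\tau}\quad\text{and}\quad\operatorname{Tr}(M^2)\le0,\qquad\text{where } M=US+XV+XS-\xi\tau I. \tag{2.2}$$

It is a *predictor* if $\xi=0$ and a *corrector* if $\xi=1$. Only (2.2) will be used in the analysis. The next lemma follows Monteiro's idea [14] of bounding a symmetric part by a skew-symmetric part.

**LEMMA 2.1.** *Let $(U,V)$ be admissible and let $\tilde M=X^{-\frac12}MX^{\frac12}/\tau$. Then*

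$$\|\operatorname{sym}\tilde M\|_F\le\gamma\|\tilde U\|,\qquad \|\tilde U+\tilde V+(1-\xi)I+E\|_F\le\sqrt2\,\gamma\|\tilde U\|. \tag{2.3}$$

*Proof.* We have $\tilde M=N+\tilde UE$, where $N=\tilde U+\tilde V+(1-\xi)I+E$ is symmetric. By (1.5) and (2.2), $\|\operatorname{sym}\tilde M\|_F\le\|\operatorname{skew}(\tilde UE)\|_F$, which gives the first inequality. Moreover,

$$\|N\|_F\le\|\operatorname{skew}(\tilde UE)\|_F+\|\operatorname{sym}(\tilde UE)\|_F\le\sqrt2\|\tilde UE\|_F.\qquad\square$$

The Monteiro-Zhang direction for an invertible $P$ is defined by the first condition in (2.2) together with $\operatorname{sym}(PMP^{-1})=0$. A Kojima-Shindoh-Hara direction satisfies the same linear condition, and $M=-(U_0S+XV_0)$ for some skew-symmetric $U_0,V_0$ with $U_0\bullet V_0\ge0$.

**LEMMA 2.2.** *Let $\gamma\le1/2$. For every invertible $P$, the Monteiro-Zhang direction exists, is unique and is admissible. Every Kojima-Shindoh-Hara direction is admissible.*

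*Proof.* If $PMP^{-1}$ is skew-symmetric, then $\operatorname{Tr}(M^2)\le0$. The defining linear system is square. A solution of its homogeneous version has $\tilde U\bullet\tilde V=0$, and the proof of Lemma 2.1 gives $\|\tilde U+\tilde V\|_F\le\sqrt2\gamma\|\tilde U\|_F$. Hence $U=V=0$, and the system is nonsingular.

For the second family, $\tilde M=-\tilde U_0(I+E)-\tilde V_0$. With $u=\|\tilde U_0\|_F$ and $v=\|\tilde V_0\|_F$,

$$\operatorname{Tr}(\tilde M^2)\le-(1-\gamma)^2u^2-v^2-2\,\tilde U_0\bullet\tilde V_0+2\gamma uv\le0.\qquad\square$$

**LEMMA 2.3.** *Let $(U,V)$ be admissible.*

*(a) Suppose that it is a predictor, that $0\le\theta<1$, and that*

$$\bar\gamma:=\gamma+\frac{\theta\gamma\|\tilde U\|+\theta^2\|\tilde U\tilde V\|_F}{1-\theta}<1. \tag{2.4}$$

*Then $(X+\vartheta U,S+\vartheta V)\in\mathcal F_{(1-\vartheta)\tau}$ has proximity at most $\bar\gamma$ for all $\vartheta\in[0,\theta]$.*

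*(b) If it is a corrector and $\gamma\le0.03$, then $(X+U,S+V)\in\mathcal F_\tau$ has proximity at most $1.6\gamma^2$.*

*Proof.* With $t=1-(1-\xi)\vartheta$ we have

$$(I+\vartheta\tilde U)(I+E+\vartheta\tilde V)-tI=(1-\vartheta)E+\vartheta\tilde M+\vartheta^2\tilde U\tilde V. \tag{2.5}$$

By (2.3), the symmetric part of this matrix has Frobenius norm at most

$$r(\vartheta)=(1-\vartheta)\gamma+\vartheta\gamma\|\tilde U\|+\vartheta^2\|\tilde U\tilde V\|_F .$$

As long as $r(\vartheta)<t$, the product in (2.5) has a positive definite symmetric part and is therefore nonsingular. By continuity both factors stay positive definite. By (1.5) the proximity is at most $r(\vartheta)/t$. For $\xi=0$ this ratio is nondecreasing in $\vartheta$, which proves (a).

For $\xi=1$ we have $\tilde U\bullet\tilde V=0$. By (2.3), the number $w=\|\tilde U+\tilde V\|_F$ satisfies $w\le\gamma+\sqrt2\gamma w$, so $w\le1.045\gamma$. Hence $r<1$ on $[0,1]$, and $r(1)\le\gamma w+w^2/2\le1.6\gamma^2$. $\square$

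## 3. The curvature integral

The values $\tau>0$ for which $\mathcal F_\tau$ contains a positive definite pair form an open interval $\mathcal T$ containing $\tau^0$. It is standard that for $\tau\in\mathcal T$ there is exactly one positive definite pair $(X(\tau),S(\tau))\in\mathcal F_\tau$ with $XS=\tau I$, and that it depends analytically on $\tau$. If a solution exists, then $(0,\tau^0]\subset\mathcal T$ by convexity.

The *tangent* is $(U_c,V_c)=-\tau(X',S')$. It is a predictor with $M=0$. Let $\hat U,\hat V$ be its scaled form (2.1) at the central pair. Then

$$\hat U+\hat V=-I,\qquad W:=\hat U\hat V=-\hat U-\hat U^2,\qquad \delta=\|W\|_F,\qquad (I+2\hat U)^2=I-4W. \tag{3.1}$$

Put $\nu=1/(1-e^{-\ell})$. The definition of $\ell$ says that $4\delta\sinh^2(\ell/2)=1$. For $\delta>0$ this gives

$$\sqrt{1+4\delta}=\coth\tfrac\ell2=2\nu-1,\qquad \delta=\nu^2e^{-\ell},\qquad \frac{d\ell}{d\ln\delta}=-\tanh\tfrac\ell2, \tag{3.2}$$

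$$\sqrt\delta\le\frac1\ell\le\sqrt{\delta+\tfrac14},\qquad 1\le\nu\le1+\frac1\ell. \tag{3.3}$$

From (3.1) and (3.2) we get

$$\|I+2\hat U\|\le\coth\tfrac\ell2,\qquad \|\hat U\|\le\nu,\qquad\|\hat V\|\le\nu. \tag{3.4}$$

By (2.5), a step along the tangent from $\tau$ to $e^{-u}\tau$, with $0\le u<\ell$, ends at proximity exactly

$$4\delta\sinh^2\tfrac u2=\frac{\sinh^2(u/2)}{\sinh^2(\ell/2)}. \tag{3.5}$$

So $\ell$ is the distance, in the variable $s$, over which the tangent keeps its proximity below one. In this variable $\Lambda=\int_0^Lds/\ell$.

**LEMMA 3.1.** *Either $\delta\equiv0$ on $\mathcal T$, or $\delta>0$ and $|\dot\ell|\le1$ throughout $\mathcal T$.*

*Proof.* Put $Y_x=\tau^2X^{-\frac12}X''X^{-\frac12}$ and $Y_s=\tau X^{\frac12}S''X^{\frac12}$. The constraints are affine in $\tau$, so $X''\in\mathcal L$ and $S''\in\mathcal L^\perp$. Together with the second derivative of $XS=\tau I$, this yields

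$$Y_x\bullet Y_s=0,\qquad Y_x+Y_s=-2W. \tag{3.6}$$

Hence $W+Y_x=\frac12(Y_x-Y_s)$ has Frobenius norm $\delta$.

The matrix $H=X^{-1}U_c$ satisfies $X^{\frac12}HX^{-\frac12}=\hat U$, so $\delta^2=\operatorname{Tr}[(H+H^2)^2]$. From $\dot X=U_c$ and $\dot U_c=-U_c+\tau^2X''$ we obtain

$$X^{\frac12}\dot HX^{-\frac12}=-\hat U^2-\hat U+Y_x=W+Y_x .$$

Therefore

$$\Big|\frac{d\,\delta^2}{ds}\Big|=2\big|\operatorname{Tr}[W(I+2\hat U)(W+Y_x)]\big|\le2\delta^2\sqrt{1+4\delta}.$$

By Gronwall's inequality, $\delta$ vanishes everywhere or nowhere. In the second case $|d\ln\delta/ds|\le\coth(\ell/2)$, and (3.2) gives $|\dot\ell|\le1$. $\square$

If $\delta\equiv0$, then $I+\hat U$ and $I+\hat V$ are complementary orthogonal projectors, and a full tangent step from the starting point reaches a solution. In that case we set $\Lambda=0$. Except where stated otherwise, we assume from now on that $\delta>0$.

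We next compare an arbitrary pair with the central pair that has the same parameter.

**LEMMA 3.2.** *Let $(X,S)\in\mathcal F_\tau$ have proximity $\gamma<1$, and let $B=(X^{-\frac12}X(\tau)X^{-\frac12})^{\frac12}$. For $D\in\{B,B^{-1}\}$ and every matrix $Y$,*

$$\|D\|^2\le\frac1{1-\gamma},\qquad\|DYD-Y\|_F\le\frac\gamma{1-\gamma}\|Y\| .$$

*Proof.* The relation $(X(\tau)-X)\bullet(S(\tau)-S)=0$ reads $(B^2-I)\bullet(B^{-2}-I-E)=0$. Let $\phi=\|B-B^{-1}\|_F$ and $p=\max\{\|B\|,\|B^{-1}\|\}$. Then

$$\phi^2=-(B^2-I)\bullet E\le\gamma p\phi .$$

Thus $p-1/p\le\phi\le\gamma p$, which gives $p^2\le1/(1-\gamma)$.

Since $D-I=(D-D^{-1})D(I+D)^{-1}$, we have $\|D-I\|_F\le\phi p/(1+p)$. Consequently $DYD-Y=(D-I)YD+Y(D-I)$ has Frobenius norm at most $\phi p\|Y\|\le\gamma p^2\|Y\|$. $\square$

In this situation, let $\tilde U_c,\tilde V_c$ be the tangent scaled by (2.1) at $(X,S)$. We have $X^{\frac12}B=X(\tau)^{\frac12}Q$ with $Q$ orthogonal. Replacing $\hat U,\hat V$ by $Q^T\hat UQ,\ Q^T\hat VQ$ preserves (3.1) and (3.4). We may therefore write

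$$\tilde U_c=B\hat UB,\qquad \tilde V_c=B^{-1}\hat VB^{-1}.$$

Moreover, whenever $(X+U,S+V)\in\mathcal F_0$, we have $U-U_c\in\mathcal L$ and $V-V_c\in\mathcal L^\perp$. Hence

$$(\tilde U-\tilde U_c)\bullet(\tilde V-\tilde V_c)=0. \tag{3.7}$$

**LEMMA 3.3.** *Let $(U,V)$ be an admissible predictor at a pair in $\mathcal F_\tau$ with proximity $\gamma$. Put $\tilde\delta=\|\tilde U\tilde V\|_F$, and evaluate $\delta,\ell,\nu$ at $\tau$.*

*(a) If $\gamma\le0.01$, then $\|\tilde U\|\le1.1\,\nu$ and $|\tilde\delta/\delta-1|\le9\gamma e^{\ell}$.*

*(b) If $\gamma\le1/2$, then $\|\tilde U\|\le25\,\nu$ and $\tilde\delta\le169\,\nu^2$.*

*Proof.* Let $\gamma_1=\gamma/(1-\gamma)$. By Lemma 3.2 and (3.4), both $\|\tilde U_c-\hat U\|_F$ and $\|\tilde V_c-\hat V\|_F$ are at most $\gamma_1\nu$. Put

$$w=\big(\|\tilde U-\tilde U_c\|_F^2+\|\tilde V-\tilde V_c\|_F^2\big)^{1/2}.$$

By (3.7), (3.1) and (2.3),

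$$w\le\|\tilde U+\tilde V+I\|_F+2\gamma_1\nu\le\gamma+\sqrt2\gamma\Big(\frac\nu{1-\gamma}+w\Big)+2\gamma_1\nu .$$

So $(1-\sqrt2\gamma)w\le(3+\sqrt2)\gamma_1\nu$, and

$$d:=\|\tilde U-\hat U\|_F+\|\tilde V-\hat V\|_F\le\sqrt2w+2\gamma_1\nu\le\Big(\frac{2+3\sqrt2}{1-\sqrt2\gamma}+2\Big)\gamma_1\nu .$$

Also, $\|\tilde U\|\le\nu+d$ and

$$|\tilde\delta-\delta|\le\|\tilde U\tilde V-\hat U\hat V\|_F\le\nu d+d^2/4 .$$

In case (a), $d\le8.5\gamma\nu$, so $|\tilde\delta-\delta|\le9\gamma\nu^2=9\gamma e^\ell\delta$. In case (b), use $d\le24\nu$ and $\delta\le\nu^2$. $\square$

## 4. A class of predictor-corrector algorithms

**ALGORITHM 4.1.** *Fix $h\in(0,1/10]$ and a starting point as in Section 2. For $k=0,1,\dots$, perform the following steps with $(X,S,\tau)=(X^k,S^k,\tau^k)$.*

A1. *Compute any admissible predictor $(U,V)$.*

A2. *Set*
$$\tilde\delta=\frac1\tau\big\|X^{-\frac12}UVX^{\frac12}\big\|_F,\qquad\hat\theta=\frac2{1+\sqrt{1+4\tilde\delta}},\qquad\theta=1-(1-\hat\theta)^h .$$

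A3. *Set $(\bar X,\bar S)=(X+\theta U,S+\theta V)$ and $\tau^{k+1}=(1-\theta)\tau$. If $\theta=1$, stop.*

A4. *Compute any admissible corrector $(\bar U,\bar V)$ at $(\bar X,\bar S)\in\mathcal F_{\tau^{k+1}}$, and set $(X^{k+1},S^{k+1})=(\bar X+\bar U,\bar S+\bar V)$.*

The number $\hat\theta$ has the form of the steplength (3.5) of [6]. The new ingredient is the power $h$. With $\tilde\ell=2\operatorname{arsinh}\big(1/(2\sqrt{\tilde\delta})\big)$ we have $1-\hat\theta=e^{-\tilde\ell}$, so

$$\tau^{k+1}=e^{-h\tilde\ell}\,\tau^k. \tag{4.1}$$

The algorithm needs no knowledge of the central path and no bound on the scaling matrices. Let $\gamma_k$ be the proximity of its $k$th iterate, and put $\eta=80h^4\le0.008$.

**LEMMA 4.2.** *Algorithm 4.1 is well defined, and the proximity along each predictor segment is at most $3h^2$. At every iteration, with $\ell=\ell(\tau^k)$,*

$$\gamma_k\,e^{\ell}\le\eta, \tag{4.2}$$

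$$|\tilde\ell-\ell|\le0.08,\qquad|\ln(\tilde\ell/\ell)|\le0.4h. \tag{4.3}$$

*Proof.* Since $\gamma_0=0$, (4.2) holds for $k=0$. Assume that it holds for some $k$, and write $\gamma=\gamma_k$.

Lemma 3.3(a) gives $|\tilde\delta/\delta-1|\le9\eta\le0.072$, so $|\ln(\tilde\delta/\delta)|\le10\eta$. By (3.2) and $\tanh(\ell/2)\le\min\{1,\ell/2\}$, we obtain $|\tilde\ell-\ell|\le10\eta$ and $|\ln(\tilde\ell/\ell)|\le5\eta$. This proves (4.3). In particular, $3h\tilde\ell\le\ell$.

Consider the predictor. Put $x=\tilde\ell/2$ and $q=\sinh(hx)/\sinh x\le h$. By (4.1),

$$\frac{\theta^2\tilde\delta}{1-\theta}=q^2,\qquad\theta\nu=\frac{1-e^{-h\tilde\ell}}{1-e^{-\ell}}\le1 .$$

Since $\|\tilde U\|\le1.1\nu$, the quantity (2.4) satisfies

$$\bar\gamma\le2.1\,\gamma e^{h\tilde\ell}+q^2\le2.1\,\eta+h^2\le3h^2\le0.03. \tag{4.4}$$

By Lemma 2.3, the predictor segment has the stated proximity, $\tau^{k+1}\in\mathcal T$, and $\gamma_{k+1}\le1.6\bar\gamma^2$. Admissible directions exist at both stages by Lemma 2.2.

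It remains to prove (4.2) for $k+1$. Convexity of $\sinh$ on $[0,\infty)$ gives

$$e^{(1+h)x/2}\sinh(hx)\le\frac{2h}{1-h}\,e^{(1+h)x/2}\sinh\frac{(1-h)x}2=\frac{2h}{1-h}\cdot\frac{e^x-e^{hx}}2\le\frac{2h}{1-h}\sinh x .$$

Thus $q^2e^{(1+h)x}\le4.94h^2$. Lemma 3.1 gives $\ell(\tau^{k+1})\le\ell+h\tilde\ell$. Using (4.2), (4.3) and the first inequality of (4.4), we get

$$\bar\gamma\,e^{\ell(\tau^{k+1})/2}\le2.1\,\eta\,e^{(3h\tilde\ell-\ell)/2}+e^{0.04}q^2e^{(1+h)x}\le(1.68+5.15)h^2<7h^2 .$$

Hence $\gamma_{k+1}e^{\ell(\tau^{k+1})}\le1.6\cdot49h^4<\eta$. $\square$

For $\tau\in\mathcal T$ with $\tau<\tau^0$, let $K(\tau)$ be the first index $k$ with $\tau^k\le\tau$. The residuals of the $k$th iterate are exactly $\tau^k/\tau^0$ times the initial ones, and $|X^k\bullet S^k/(n\tau^k)-1|\le\eta$. So $K(\tau)$ measures the work needed to reduce both the infeasibility and the gap by the factor $\tau/\tau^0$.

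**THEOREM 4.3.** *For every SDP, every exactly centered starting point, every $h\in(0,1/10]$ and every choice of admissible directions, Algorithm 4.1 satisfies*

$$\Big(\frac1h-1\Big)\Lambda(\tau)\le K(\tau)\le\Big(\frac1h+1\Big)\Lambda(\tau)+1\qquad\text{for all }\tau\in\mathcal T,\ \tau<\tau^0 .$$

*This includes the case $\delta\equiv0$.*

*Proof.* At the starting point, (2.3) and (3.7) force the predictor to be the tangent. If $\delta\equiv0$, it follows that $K=1$ and $\Lambda=0$.

Let $\delta>0$. Fix an iteration, and put $\ell=\ell(\tau^k)$ and $g=h\tilde\ell/\ell$. The iteration advances $s$ by $g\ell$. By Lemma 3.1, at distance $u$ from its beginning the function $\ell(\cdot)$ lies between $\ell-u$ and $\ell+u$. So $\Delta=\Lambda(\tau^{k+1})-\Lambda(\tau^k)$ satisfies

$$\ln(1+g)\le\Delta\le-\ln(1-g).$$

By (4.3), $g<0.105$ and $1/h-0.4\le1/g\le1/h+0.5$. The logarithmic mean lies between the geometric and arithmetic means. Therefore

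$$\frac1\Delta\le\frac1g+\frac12\le\frac1h+1,\qquad\frac1\Delta\ge\frac{\sqrt{1-g}}g\ge\frac1g-0.6\ge\frac1h-1 .$$

Summation gives $(1/h-1)\Lambda(\tau^k)\le k\le(1/h+1)\Lambda(\tau^k)$ for all $k$. In particular $K=K(\tau)$ is finite. The theorem now follows from $\Lambda(\tau^{K-1})<\Lambda(\tau)\le\Lambda(\tau^K)$. $\square$

**COROLLARY 4.4.** *Consider two runs of Algorithm 4.1 on the same problem, with the same starting point and the same $h$. Let each use arbitrary Monteiro-Zhang or Kojima-Shindoh-Hara directions, which may change at every step. Then their counts satisfy*

$$K_1(\tau)\le\frac{1+h}{1-h}\,K_2(\tau)+1 .$$

## 5. Optimality and iteration complexity

Fix $\beta\in(0,1)$. A *$\beta$-chord* over an interval $J\subset\mathcal T$ is an affine map that assigns to each $\sigma\in J$ a pair in $\mathcal F_\sigma$ with proximity at most $\beta$.

Let $N_\beta(\tau)$ be the least number of intervals in a partition of $[\tau,\tau^0]$ such that each interval carries a $\beta$-chord. The chords need not join, so recentering is free. Thus $N_\beta$ is a lower bound for every method that moves along straight segments in this neighborhood, even one that knows the whole path in advance.

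Define $T_\beta(\tau)$ in the same way, but require each chord to be the tangent to the central path at the larger endpoint of its interval. This is the best count that a predictor-corrector method can achieve with exact recentering and any step rule.

**THEOREM 5.1.** *For $\tau\in\mathcal T$ with $\tau<\tau^0$,*

$$\frac{\Lambda(\tau)-\ln(1+\ell(\tau^0))}{\ln\big(4/(1-\sqrt\beta)\big)}\le T_\beta(\tau)\le\frac{\Lambda(\tau)}{\ln(1+\sqrt\beta)}+1 .$$

*The upper bound holds for the method that always takes the longest step.*

*Proof.* By (3.5), a tangent step of length $u$ in the variable $s$ is allowed exactly when $\sinh(u/2)\le\sqrt\beta\sinh(\ell/2)$. The longest step therefore has $u\ge\sqrt\beta\,\ell$. By Lemma 3.1 it increases $\Lambda$ by at least $\ln(1+\sqrt\beta)$, which proves the upper bound.

For any allowed step, put $g=\ell-u>0$ and $c=1-\sqrt\beta$. The mean value theorem gives $c\sinh(\ell/2)\le(g/2)\cosh(\ell/2)$. Hence $g\ge2c\tanh(\ell/2)\ge c\ell/(1+\ell)$.

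Let $\ell^+$ be the value of $\ell(\cdot)$ at the end of the step. By Lemma 3.1, the step increases $\Lambda$ by at most

$$\int_0^u\frac{dv}{\max\{\ell-v,\ \ell^+-u+v\}}=\ln\frac{4\ell\ell^+}{(\ell^++g)^2}\le\ln\frac{4\ell}{\ell^++g}\le\ln\frac4c+\ln\frac{1+\ell}{1+\ell^+}.$$

The last terms telescope when we sum over the steps. $\square$

By Theorems 4.3 and 5.1, one corrector with an arbitrary scaling is as effective as exact recentering, up to a constant factor and the term $\ln(1+\ell(\tau^0))$. We now turn to arbitrary chords.

**LEMMA 5.2.** *There is a constant $C_\beta$, depending only on $\beta$, with the following property. If an interval $J$ of length $u>0$ in the variable $s$ carries a $\beta$-chord, then $1/\ell(\tau)\le C_\beta/\min\{1,u\}$ for all $\tau\in J$.*

*Proof.* All implied constants depend only on $\beta$. Fix $\tau\in J$. The interval extends at least $u/2$ on one side of $\tau$. So there is a $\theta$, of either sign, with $|\theta|=\min\{1,u\}/3$ and $(1-\theta)\tau\in J$.

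Scale the chord by (2.1) at its point with parameter $\tau$. For $\vartheta$ between $0$ and $\theta$, its point with parameter $(1-\vartheta)\tau$ becomes

$$X_\vartheta=I+\vartheta\tilde U,\qquad S_\vartheta=I+E+\vartheta\tilde V .$$

The proximity bound gives $c_1X_\vartheta^{-1}\preceq S_\vartheta\preceq c_2X_\vartheta^{-1}$, with $c_1=\frac23(1-\beta)$ and $c_2=\frac43(1+\beta)$. For two values $\vartheta_1,\vartheta_2$ with midpoint $\vartheta$,

$$X_{\vartheta_1}\preceq2X_\vartheta\preceq2c_2S_\vartheta^{-1}\preceq4c_2S_{\vartheta_2}^{-1}\preceq(4c_2/c_1)X_{\vartheta_2}.$$

Since $X_0=I$, the matrices $X_\vartheta$, $X_\vartheta^{-1}$ and $S_\vartheta$ have spectral norm $O(1)$. In particular, $\|\tilde U\|$ and $\|\tilde V\|$ are $O(1/|\theta|)$.

The matrix

$$X_\vartheta S_\vartheta-(1-\vartheta)I=E+\vartheta(\tilde U+\tilde V+I+\tilde UE)+\vartheta^2\tilde U\tilde V$$

is similar, by $X_\vartheta^{1/2}$, to a symmetric matrix of Frobenius norm at most $(1-\vartheta)\beta$. Its own Frobenius norm is therefore $O(1)$. Interpolation at $\vartheta=0,\ \theta/2,\ \theta$, together with $\|\tilde UE\|_F=O(1/|\theta|)$, gives

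$$\|\tilde U+\tilde V+I\|_F=O(1/|\theta|),\qquad\|\tilde U\tilde V\|_F=O(1/\theta^2).$$

By Lemma 3.2, the matrices $U_1=B^{-1}\tilde UB^{-1}$ and $V_1=B\tilde VB$ differ from $\tilde U$ and $\tilde V$ by $O(1/|\theta|)$ in Frobenius norm. By (3.7), $U_1-\hat U$ and $V_1-\hat V$ are orthogonal. Their sum $U_1+V_1+I$ has Frobenius norm $O(1/|\theta|)$, so each of them does too.

It follows that $\|\tilde U-\hat U\|_F$ and $\|\tilde V-\hat V\|_F$ are $O(1/|\theta|)$. Expanding $\hat U\hat V$ around $\tilde U\tilde V$ gives $\delta=O(1/\theta^2)$, and (3.3) completes the proof. $\square$

Let $\alpha\le1/2$, $\alpha<\beta$ and $0<a\le1$. We call a predictor-corrector algorithm *classical* if it has the following properties.

- Its iterates have proximity at most $\alpha$.
- It moves along admissible predictors, keeping the proximity at most $\beta$, and then recenters with $\tau$ fixed.
- Its steplength is either the largest possible one, or at least $2/\big(1+\sqrt{1+4\tilde\delta/a}\big)$.

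By [6, Lemma 4.3(ii)], Algorithm 3.1 of [6] is classical with $a=(\beta-\alpha)/\sqrt{3\kappa}$.

**THEOREM 5.3.** *Let $\tau\in\mathcal T$ and $L=\ln(\tau^0/\tau)>0$.*

*(a) $\Lambda(\tau)\le C_\beta\,(N_\beta(\tau)+L)$. Hence Algorithm 4.1 takes $O(N_\beta+L)$ iterations, with a constant depending only on $h$ and $\beta$.*

*(b) With $c=\min\{(\beta-\alpha)/40,\ \sqrt a/14\}$, the count $K_{\rm cl}$ of any classical algorithm satisfies*

$$N_\beta(\tau)\le K_{\rm cl}(\tau)\le\frac{\Lambda(\tau)+L}{\ln(1+c)}+1 .$$

*Thus $K_{\rm cl}+L$, $N_\beta+L$ and $1+\Lambda+L$ agree within factors that depend only on $\alpha,\beta,a$.*

*Proof.* By Lemma 5.2, an interval of length $u$ that carries a chord contributes at most $C_\beta(1+u)$ to $\Lambda$. This proves (a).

The first inequality in (b) follows from the definition of $N_\beta$. For the second, we show that every steplength is at least $c/\nu$. By Lemma 3.3(b),

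$$\frac2{1+\sqrt{1+4\tilde\delta/a}}\ge\frac1{1+13\nu/\sqrt a}\ge\frac{\sqrt a}{14\nu}.$$

Also, for $\theta=c/\nu$ the quantity (2.4) is at most $\alpha+2(12.5c+169c^2)\le\beta$. This covers the longest step.

By (3.3), each iteration therefore advances $s$ by at least $cf$, where $f=\ell/(1+\ell)$. The function $f$ is 1-Lipschitz in $s$. So each iteration before the last contributes at least $\ln(1+c)$ to $\int_0^Lds/f=\Lambda+L$. $\square$

Worst-case complexity is now a question about the path alone. Given a solution $(X^*,S^*)$, put, as in [6, 19],

$$\zeta=\frac{X^0\bullet S^*+X^*\bullet S^0}{X^0\bullet S^0}.$$

**THEOREM 5.4.** *If a solution exists, then for $0<\tau<\tau^0$,*

$$\int_0^L\Big(\delta+\frac14\Big)ds\le n(L+\zeta),\qquad\Lambda(\tau)\le\sqrt{nL(L+\zeta)}. \tag{5.1}$$

*Proof.* The residuals are proportional to $\tau$. Hence $X'-(X-X^*)/\tau\in\mathcal L$ and $S'-(S-S^*)/\tau\in\mathcal L^\perp$. Expanding their inner product gives

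$$X'\bullet S'=\frac d{d\tau}\,\frac{(X-X^*)\bullet(S-S^*)}\tau=-\frac d{d\tau}\,\frac{X\bullet S^*+X^*\bullet S}\tau .$$

Since $\hat U\bullet\hat V=\tau X'\bullet S'$, integration yields

$$-\int_0^L\hat U\bullet\hat V\,ds=n\zeta-\frac{X(\tau)\bullet S^*+X^*\bullet S(\tau)}\tau\le n\zeta .$$

By (3.1), $4\delta\le\sqrt n+\|I+2\hat U\|_F^2=\sqrt n+n-4\,\hat U\bullet\hat V$. So $\delta+\frac14\le n-\hat U\bullet\hat V$, which proves the first inequality. The second follows from (3.3) and the Cauchy-Schwarz inequality. $\square$

**COROLLARY 5.5.** *Let $X^0=S^0=\rho I$, where $\rho\ge\max\{\|X^*\|,\|S^*\|\}$ for some solution. Let $\epsilon_0$ be the largest of the initial gap and the initial residual norms, and let $0<\epsilon\le\epsilon_0$. Then Algorithm 4.1 reduces the gap and the residuals to at most $\epsilon$ in $O(h^{-1}\sqrt n\ln(2\epsilon_0/\epsilon))$ iterations. Algorithm 3.1 of [6] does so in $O(\sqrt{\kappa n}\ln(2\epsilon_0/\epsilon))$ iterations.*

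*Proof.* Since $\operatorname{rank}X^*+\operatorname{rank}S^*\le n$, we have $\zeta\le1$. Take $L=\ln(2\epsilon_0/\epsilon)$ in Theorems 4.3, 5.3 and 5.4. In [6] one has $\beta-\alpha=\Omega(1/\sqrt\kappa)$, so $c=\Omega(1/\sqrt\kappa)$. $\square$

**EXAMPLE 5.6.** Let $n\ge3$ and $r=n-2$, and consider

$$\min\{X_{22}:\ X_{11}=1,\ \ X_{jj}=X_{12}\ (j=3,\dots,n),\ \ X\succeq0\}.$$

The inequality $X_{12}\ge0$ is in effect repeated $r$ times, a device used for linear programs in [5]. With $x=\sqrt{r\tau/2}$, direct substitution shows that the feasible central path is

$$X(\tau)=\begin{pmatrix}1&x\\x&x^2+\tau\end{pmatrix}\oplus xI_r,\qquad S(\tau)=\begin{pmatrix}x^2+\tau&-x\\-x&1\end{pmatrix}\oplus\frac\tau xI_r .$$

Start at any point of this path; then $\zeta=1$. Scaling by the Cholesky factor of $X(\tau)$ shows that, up to orthogonal similarity,

$$-\hat U=\begin{pmatrix}0&\sqrt{r/8}\\\sqrt{r/8}&1\end{pmatrix}\oplus\tfrac12I_r,\qquad W=\big(-\tfrac r8I_2\big)\oplus\tfrac14I_r .$$

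Hence $\delta\equiv\sqrt{n(n-2)/32}$, and (3.3) gives $\Lambda\ge(n(n-2)/32)^{1/4}L$. By Theorem 5.3(a), $N_\beta=\Omega(\sqrt n\,L)$ for all $L$, once $n$ exceeds a constant depending on $\beta$. On this program, no choice of directions or steplengths within the neighborhood improves the order $\sqrt nL$ at any accuracy.

## 6. Local convergence

We use the following theorem of Preiß and Stoer [20]; see also Lu and Monteiro [10]. If a strictly complementary solution exists, then the infeasible central path $(X(\tau),S(\tau))$ extends analytically to $\tau=0$.

We also use the standard fact that a semialgebraic function on an interval $(0,\tau^0]$ has a convergent Puiseux expansion near $0$. This fact is applied to central paths in [3, 13]. The path, its derivatives and $\delta$ are all semialgebraic.

**THEOREM 6.1.** *Suppose that a solution exists and that $\delta\not\equiv0$. Run Algorithm 4.1 with arbitrary admissible directions.*

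*(a) If some solution is strictly complementary, then $\Lambda(\tau)=\ln L+O(1)$ as $\tau\to0$, and $\tau^{k+1}=\Theta\big((\tau^k)^{1+h}\big)$.*

*(b) Otherwise $\ell(\tau)$ has a limit $\ell_\infty\in(0,\infty)$ as $\tau\to0$, and $\Lambda(\tau)/L\to1/\ell_\infty$. The ratios $\tau^{k+1}/\tau^k$ are bounded away from both $0$ and $1$.*

*The implied constants may depend on the problem, the starting point and $h$, but not on the directions.*

*Proof.* (a) The matrices $X,S,X'',S''$ are bounded near $\tau=0$. So $Y_x=\tau S^{\frac12}X''S^{\frac12}$ and $Y_s=\tau X^{\frac12}S''X^{\frac12}$ are $O(\tau)$. By (3.6), $\delta=O(\tau)$.

By (3.2), $\ell\ge\ln(1/\delta)\ge s-O(1)$, while Lemma 3.1 gives $\ell\le s+\ell(\tau^0)$. Thus $\ell=s+O(1)$. The two claims follow from (1.3), (4.1) and (4.3).

(b) Being semialgebraic, $\delta$ has a limit in $[0,\infty]$ as $\tau\to0$. The limit is finite by (5.1). We show that it is not zero.

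Suppose that $\delta\to0$. The path is bounded on $(0,\tau^0]$, because $X\bullet S^0+X^0\bullet S$ is bounded there [19, Lemma 3.2]. It therefore converges to a solution $(X^*,S^*)$. Since this solution is not strictly complementary, there is a unit vector $v$ with $X^*v=S^*v=0$.

The function $f(\tau)=v^TX(\tau)v$ is positive and tends to zero, so its Puiseux expansion has a leading exponent $p>0$. By (3.6),

$$|\tau^2f''|\le\|Y_x\|\,f\le2\delta f .$$

Since $\tau^2f''/f\to p(p-1)$, we must have $p=1$. So $v^TXv=O(\tau)$. The same argument with $Y_s=\tau^2S^{-\frac12}S''S^{-\frac12}$ gives $v^TSv=O(\tau)$. But

$$(v^TXv)(v^TSv)=\tau\,(v^TXv)(v^TX^{-1}v)\ge\tau,$$

which is a contradiction.

Hence $\ell$ has a finite positive limit. The remaining claims follow from (1.3), (4.1) and (4.3). $\square$

## 7. Further remarks

With the step rule of Algorithm 4.1, the suggestion that closes [6] holds instance by instance. It holds for the whole Monteiro-Zhang family, with no commutativity and no bound on $\kappa$. Within this framework, and in exact arithmetic, one loses at most a factor $(1+h)/(1-h)$ and one iteration by using whichever direction is cheapest to compute.

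The additive term in Theorem 5.3(a) cannot simply be dropped. Under strict complementarity, the tangent line at $\tau=0$ differs from the path by $O(\tau^2)$, while all eigenvalues of $X(\tau)$ and $S(\tau)$ are $\Omega(\tau)$. That line is therefore a $\beta$-chord for all small $\tau$. So $N_\beta$ stays bounded, although $\Lambda\to\infty$ when $\delta\not\equiv0$.

For the classical step rules we have proved equivalence of the directions only up to constant factors and the additive term $L$. This does not compare their local rates. Our estimates also rely on the Frobenius neighborhood, and they make no claim about wide-neighborhood or Mehrotra-type methods.

## REFERENCES

[1] F. ALIZADEH, J.-P. A. HAEBERLY, AND M. L. OVERTON, *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM J. Optim., 8 (1998), pp. 746–768.

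[2] X. ALLAMIGEON, D. DADUSH, G. LOHO, B. NATURA, AND L. A. VÉGH, *Interior point methods are not worse than Simplex*, arXiv:2206.08810.

[3] S. BASU AND A. MOHAMMAD-NEZHAD, *On the central path of semidefinite optimization: degree and worst-case convergence rate*, arXiv:2105.06630.

[4] D. DADUSH, H. MA, B. NATURA, AND L. A. VÉGH, *Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following*, 2026.

[5] A. DEZA, E. NEMATOLLAHI, AND T. TERLAKY, *How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds*, Math. Programming, 113 (2008), pp. 1–14.

[6] J. JI, F. A. POTRA, AND R. SHENG, *On a general class of interior-point algorithms for semidefinite programming with polynomial complexity and superlinear convergence*, Methods Appl. Anal., 6 (1999), pp. 549–570.

[7] S. KAKIHARA, A. OHARA, AND T. TSUCHIYA, *Curvature integrals and iteration complexities in SDP and symmetric cone programs*, Comput. Optim. Appl., 57 (2014), pp. 623–665.

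[8] M. KOJIMA, M. SHIDA, AND S. SHINDOH, *Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs*, Math. Programming, 80 (1998), pp. 129–160.

[9] M. KOJIMA, S. SHINDOH, AND S. HARA, *Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices*, SIAM J. Optim., 7 (1997), pp. 86–125.

[10] Z. LU AND R. D. C. MONTEIRO, *Limiting behavior of the Alizadeh-Haeberly-Overton weighted paths in semidefinite programming*, Optim. Methods Softw., 22 (2007), pp. 849–870.

[11] Z.-Q. LUO, J. F. STURM, AND S. ZHANG, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 59–81.

[12] S. MIZUNO, M. J. TODD, AND Y. YE, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (1993), pp. 964–981.

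[13] A. MOHAMMAD-NEZHAD, P. SAMPOURMAHANI, AND T. TERLAKY, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080.

[14] R. D. C. MONTEIRO, *Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions*, SIAM J. Optim., 8 (1998), pp. 797–812.

[15] R. D. C. MONTEIRO AND T. TSUCHIYA, *A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms*, Math. Programming, 115 (2008), pp. 105–149.

[16] R. D. C. MONTEIRO AND S. J. WRIGHT, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), pp. 131–155.

[17] R. D. C. MONTEIRO AND Y. ZHANG, *A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming*, Math. Programming, 81 (1998), pp. 281–299.

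[18] F. A. POTRA AND R. SHENG, *On homogeneous interior-point algorithms for semidefinite programming*, Optim. Methods Softw., 9 (1998), pp. 161–184.

[19] F. A. POTRA AND R. SHENG, *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 1007–1028.

[20] M. PREISS AND J. STOER, *Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems*, Math. Programming, 99 (2004), pp. 499–520.

[21] G. SONNEVEND, J. STOER, AND G. ZHAO, *On the complexity of following the central path of linear programs by linear extrapolation II*, Math. Programming, 52 (1991), pp. 527–553.

[22] M. J. TODD, K. C. TOH, AND R. H. TÜTÜNCÜ, *On the Nesterov-Todd direction in semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 769–796.

[23] G. ZHAO, *On the relationship between the curvature integral and the complexity of path-following methods in linear programming*, SIAM J. Optim., 6 (1996), pp. 57–73.

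[24] G. ZHAO AND J. STOER, *Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals*, Appl. Math. Optim., 27 (1993), pp. 85–103.
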